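# The best possible rate of normal approximation for a sample sum in sampling without replacement from a finite population

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The sum of a simple random sample of size $n$ from $N$ real numbers is considered, with $n/N\to p$. Its distance from the normal law, minimized over all populations, is shown to have exact order $N^{-k}$, where $2k+2$ is the order of the first negative even cumulant of the Bernoulli distribution with parameter $p$. The exponent is a step function of $p$, which grows like $\log_4(1/p)$ as $p\to0$. Only its jump points, all irrational, are excluded.

**1. Introduction.**

Let $a=(a_1,\dots,a_N)\ne0$ be a population of real numbers with $a_1+\dots+a_N=0$, and let $S_{nN}$ be the sum of $n$ of them drawn at random without replacement. Put
$$W_N=S_{nN}/\sqrt{\operatorname{Var}S_{nN}},\qquad \Delta_N(a)=\sup_u|P\{W_N<u\}-\Phi(u)|,\qquad \Delta_N^*=\inf_a\Delta_N(a).$$
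We ask how close to normal a sample sum can be, that is, what the order of $\Delta_N^*$ is. The question is natural for two-sample linear rank statistics, where the $a_m$ are scores that one is free to choose.

Conditions for asymptotic normality are due to Erdős and Rényi (1959) and Hájek (1960), and Berry–Esseen bounds to Bikelis (1969) and Höglund (1978). Edgeworth expansions were obtained by Robinson (1978) and Bickel and van Zwet (1978), and with any number of terms by Mirakhmedov (1983). For large deviations see Robinson (1977) and Hu et al (2007). These results describe the error for a given population.

Our starting point is Remark 2.1 of Mohamed and Mirakhmedov (2013). For a symmetric standardized population with fourth moment $A_4$, the kurtosis term of their expansion is proportional to
$$(1-6pq)A_4-3(1-4pq),\qquad q=1-p.$$
This can vanish if and only if $pq<1/6$. The expansion does not say how many further terms a real population can cancel, nor what happens outside its smoothness and moment conditions.

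The closest work in spirit is that of Klartag and Sodin (2012), who showed that suitable weights bring a sum of independent variables within $O(N^{-1})$ of the normal law. To our knowledge $\Delta_N^*$ has not been studied.

We find its exact order. Sec 2 reduces the cancellation of cumulants to a truncated moment problem. The results are stated in Sec 3 and proved in Sec 4.

Throughout, $N\to\infty$ and $n/N\to p\in(0,1)$. Since $S_{N-n,N}$ is distributed as $-S_{nN}$, we assume $p\le1/2$. We write $A_j=N^{-1}\sum a_m^j$, and $\kappa_j=\kappa_j(p)$ for the cumulants of the Bernoulli law $Bi(p)$. Positive constants $c,C$ do not depend on $N$ or $a$.

**2. Procedure of cancelling the cumulants of $S_{nN}$.**

Let $\xi_m$ be independent $Bi(p)$ variables and $\zeta=\sum\xi_m$. Given $\zeta=n$, the sum $\sum a_m\xi_m$ is distributed as $S_{nN}$. Hence, for real $y,t$,
$$Ee^{tS_{nN}}\,P\{\zeta=n\}=e^{-yn}\prod_{m=1}^N(q+pe^{y+ta_m})\;\tilde P\{\zeta=n\},\tag{2.1}$$
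where under $\tilde P$ the $\xi_m$ are independent with means $pe^{y+ta_m}/(q+pe^{y+ta_m})$. This conjugation is standard in the large deviation papers cited above. It leads to the following formal series.

Given numbers $m_0=1$, $m_1=0$, $m_2,m_3,\dots$, let $L$ be the linear functional with $L[x^j]=m_j$, and set
$$G(y,t)=L[\ln(q+pe^{y+tx})]-py .$$
The equation $\partial_yG=0$ has a unique formal solution without constant term, $y(t)=-(q-p)m_2t^2/2+\cdots$. Define
$$\Lambda(t)=G(y(t),t)=\sum_{j\ge2}\Lambda_jt^j/j! .$$
If $m_i$ is given weight $i$, then $\Lambda_j$ is homogeneous of weight $j$, and
$$\Lambda_j=\kappa_jm_j+(\text{a polynomial in }m_2,\dots,m_{j-2}).\tag{2.2}$$
By Lemma 4.2 below, $\Lambda_j$ is the limiting form of $N^{-1}$ times the $j$-th cumulant of $S_{nN}$. A similar triangular system for finite $N$ was used by Selfridge and Straus (1958) to recover a set from its subset sums.

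If $\kappa_j\ne0$ for $3\le j\le2k$, the equations
$$\Lambda_j=0,\qquad 3\le j\le 2k,\tag{2.3}$$
determine $m_3,\dots,m_{2k}$ from $m_2$, and the odd ones vanish. If also $\kappa_{2k+2}\neq0$, then $\Lambda_{2k+2}=0$ determines $m_{2k+2}$. The problem is to decide when these numbers are moments of a distribution.

**Remark 2.1.** With $G_l=\partial_y^lG(0,t)$ one has
$$\Lambda=G_0-\frac{G_1^2}{2G_2}-\frac{G_3G_1^3}{6G_2^3}+\frac{G_4G_1^4}{24G_2^4}-\frac{G_3^2G_1^4}{8G_2^5}+O(t^{10}).$$
Put $v=pq$ and $d_j=\kappa_j/v$, so that
$$d_4=1-6v,\qquad d_6=1-30v+120v^2,\qquad d_8=1-126v+1680v^2-5040v^3 .$$
For $m_2=1$ the procedure gives
$$m_4=\frac{3(1-4v)}{d_4},\quad m_6=\frac{15(1-4v)(1-22v+60v^2)}{d_4d_6},\quad m_8=\frac{105(1-4v)\Pi(v)}{d_4^2d_6d_8},\tag{2.4}$$
where $\Pi(v)=1-128v+3748v^2-46152v^3+268848v^4-725760v^5+725760v^6$. □

**3. Main results.**

Define
$$k(p)=\min\{k\ge1:\ \kappa_{2k+2}(p)\le0\}.$$
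This number is finite by Lemma 4.4.

**Theorem 3.1.** Let $k=k(p)$ and $\kappa_{2k+2}(p)\ne0$. Then
$$0<\liminf_{N\to\infty}N^{k}\Delta_N^*\le\limsup_{N\to\infty}N^{k}\Delta_N^*<\infty .$$
The order $N^{-k}$ is attained by symmetric populations with $\max|a_m|=O(\sqrt{A_2})$. □

For $j\ge2$ let $p_j$ be the smallest positive zero of $\kappa_{2j}$.

**Corollary 3.1.** The numbers $p_j$ are irrational and strictly decreasing, and $p_j\sim2\cdot4^{-j}$. The exact order of $\Delta_N^*$ is $N^{-1}$ for $p_2<p\le1/2$, and $N^{-k}$ for $p_{k+1}<p<p_k$, $k\geq2$. □

The first steps, with rounded end points, are as follows.

| Sampling fraction $p$ | Order of $\Delta_N^*$ |
|---|---|
| $0.2113$ to $0.5$ | $N^{-1}$ |
| $0.0413$ to $0.2113$ | $N^{-2}$ |
| $0.00907$ to $0.0413$ | $N^{-3}$ |
| $0.00212$ to $0.00907$ | $N^{-4}$ |

**Remark 3.1.** The points $p_j$ have to be excluded. Letting $n/N$ approach $p_j$ slowly from the two sides gives two different exponents. □

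Theorem 3.1 rests on the solution of the moment problem of Sec 2.

**Theorem 3.2.** Let $k=k(p)$ and $m_2>0$. Then (2.3) has a unique solution $m_3,\dots,m_{2k}$, and:

(a) the matrix $(m_{i+j})_{0\le i,j\le k}$ is positive definite;

(b) if $\kappa_{2k+2}\ne0$ and $\Lambda_{2k+2}=0$, then $L[T^2]<0$ for some real polynomial $T$ of degree $k+1$. □

**Remark 3.2.** The normal scores $a_m=\Phi^{-1}(m/(N+1))$ are not optimal when $p<p_2$. For them $\Lambda_4=-6p^2q^2$, so $\Delta_N(a)\ge c/N$ for large $N$ by Lemmas 4.2 and 4.3. □

**Remark 3.3.** The cancellation is an effect of the fixed sample size. The associated independent sum $\sum a_m(\xi_m-p)$ has fourth cumulant $\kappa_4\sum a_m^4$, which is non-zero for every population unless $pq=1/6$. □

**4. Lemmas and Proofs**

Let $\gamma_j$ be the cumulants of $W_N$ and $\varphi_N$ its characteristic function. Put $a^*=\max|a_m|$ and $\varepsilon_N=a^*/\sqrt{\operatorname{Var}S_{nN}}$. Recall that $\operatorname{Var}S_{nN}=n(N-n)A_2/(N-1)$.

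**Lemma 4.1.** The function $Ee^{tS_{nN}}$ has no zeros in $|t|\le1/a^*$, and $|\gamma_j|\le Cj!\,\varepsilon_N^{j-2}$ for all $j\ge2$.

**Proof.** For such $t$ the zeros of $\prod_m(x+e^{ta_m})$ lie in the open left half-plane. By the Gauss–Lucas theorem its $(N-n)$-th derivative does not vanish at $x=0$. That value is a positive multiple of $Ee^{tS_{nN}}$.

By Maclaurin's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$,
$$\ln|Ee^{tS_{nN}}|\le n\ln\Big(N^{-1}\sum e^{a_m\operatorname{Re}t}\Big)\le nA_2/(a^*)^2 .$$
Carathéodory's coefficient inequality now bounds the $j$-th cumulant of $S_{nN}$ in modulus by $2j!\,nA_2(a^*)^{j-2}$. □

**Lemma 4.2.** For $N\ge j$, the $j$-th cumulant of $S_{nN}$ equals $N\Lambda_{jN}(A_2,\dots,A_j)$, where $\Lambda_{jN}$ is a homogeneous polynomial of weight $j$ whose coefficients converge to those of $\Lambda_j$.

**Proof.** The cumulant is a symmetric homogeneous polynomial of degree $j$ in $a$, so it has this form.

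Take uniformly bounded populations whose empirical laws converge to a law with moments $m_i$. In (2.1) choose $y$ to minimize $e^{-yn}\prod(q+pe^{y+ta_m})$. Then $\zeta$ has mean $n$ under $\tilde P$. An integer mean of a sum of independent Bernoulli variables is a mode (Darroch (1964)), so $\tilde P\{\zeta=n\}\ge1/(N+1)$. Also $P\{\zeta=n\}=e^{o(N)}$. Hence
$$N^{-1}\ln Ee^{tS_{nN}}\to\min_yG(y,t)$$
for real $t$. By Lemma 4.1 and Vitali's theorem, $\Lambda_{jN}(A_2,\dots,A_j)\to\Lambda_j(m_2,\dots,m_j)$.

The vectors $(m_2,\dots,m_j)$ obtained in this way contain an open set. Choose finitely many of them at which the matrix of values of the monomials of weight $j$ is invertible. Solving for the coefficients shows that they converge. □

**Lemma 4.3.** Let $A_2=1$, $\varepsilon_N\to0$ and $\beta_j=N^{1-j/2}A_j$. For fixed even $J\ge4$,
$$\bar\gamma:=\max_{3\le j\le J}|\gamma_j|\le C\Delta_N(a)+o(\beta_J).$$

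**Proof.** For $j=J+1,J+2$, Lemma 4.2 and Hölder's inequality give
$$|\gamma_j|\le CN^{-j/2}\sum|a_m|^j\le C\varepsilon_N\beta_J.$$
By Lemma 4.1, $\bar\gamma\to0$ and $\sum_{j\ge J+3}|\gamma_j|/j!\le C\varepsilon_N^{J+1}\le C\varepsilon_N\beta_J$. Thus, uniformly in $|t|\le1$,
$$e^{t^2/2}\varphi_N(t)-1=\sum_{j=3}^J\gamma_j(it)^j/j!+o(\bar\gamma+\beta_J).$$

Integrate against a smooth $\psi$ supported in $[-1,1]$ with $\int t^l\psi\,dt=I\{l=j\}$ for $l\le J$. The left side becomes $Eg(W_N)-\int g\,d\Phi$, where $g(x)=\int e^{itx+t^2/2}\psi(t)\,dt$. Its modulus is at most $\Delta_N(a)\int|g'|$, and the lemma follows. □

Put $z=p/q$. For $z<1$ one has $\kappa_j=z\sum_{l\ge1}(-z)^{l-1}l^{j-1}$. Set
$$\lambda_i=\sum_{j\ge1}(-z)^{j-1}j^{2i-1},\qquad\theta_i=z4^i/2,\qquad i\ge0,$$
so that $\kappa_{2i}=z\lambda_i$ for $i\ge1$. If $z(9/4)^i<3/4$, the series for $\lambda_i-1$ and $d\lambda_i/dz$ alternate with decreasing terms. Then
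$$\lambda_i=1-\theta_i+\delta_i,\qquad0\le\delta_i\le z^29^i/3,\qquad d\lambda_i/dz<0.\tag{4.1}$$

**Lemma 4.4.** (i) $1/2>p_2>p_3>\cdots$ and $p_j\sim2\cdot4^{-j}$. Moreover $\kappa_4<0$ on $(p_2,1/2]$, and $\kappa_{2j}<0$ on $(p_j,p_{j-1}]$ for $j\ge3$.

(ii) If $k=k(p)\ge4$, then $1/4\le\theta_k<1.18$.

(iii) $\kappa_j(p)>0$ for $2\le j\le2k(p)$.

**Proof.** In terms of $v$, the zero of $d_4$ is $1/6$, and the zeros of $d_6$ are $0.0396\ldots$ and $0.2103\ldots$. The polynomial $d_8$ decreases on $[0,0.04]$ and vanishes at $0.00898\ldots$, where $1<\theta_4<1.18$.

For $i\ge5$, (4.1) applies whenever $\theta_i\le4.72$, and gives
$$\delta_i\le\tfrac43(9/16)^i\theta_i^2\le0.076\,\theta_i^2.$$
So $\lambda_i$ has exactly one zero in this range. At that zero $1\le\theta_i<1.18$, and $\theta_i\to1$ as $i\to\infty$. Since $\theta_i=4\theta_{i-1}$, this proves (i) and (ii).

For (iii) with $k\le3$, use $\kappa_3=v(q-p)$ and $\kappa_5=\kappa_3(1-12v)$. For $k\ge4$ and $j<2k$, the series for $\kappa_j$ alternates with ratios at most $z4^{k-1}<1$. □

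In Lemmas 4.5–4.8 we assume $k=k(p)\ge4$ and write
$$K=k+1,\qquad\theta=\theta_k,\qquad D_i=z^210^i .$$
Then $z<2.36\cdot4^{-k}$, $0.995<\lambda_0<1$, and (4.1) holds for $i\le K$. For a series $F$ in $\tau$, $F_i$ denotes the coefficient of $\tau^i/i!$. We write $F\ll\bar F$ if $|F_i|\le\bar F_i$ for all $i$.

Describe a sequence $(m_j)$ with zero odd terms by a series $f$ with $f_0=1$:
$$\sum m_jt^j/j!=e^{\tau/2}f(\tau),\qquad\tau=t^2/3 .$$
The series $f=e^{b\tau}$ corresponds to the centered normal law with variance $(1+2b)/3$. Put $B_j=e^{j(j-3)\tau/2}f(j^2\tau)-1$. Expanding the logarithm in powers of $z$ gives
$$\Psi(s):=\frac{e^{-s}}z\Big(G\big(s-\tfrac{t^2}2,t\big)-\frac{pt^2}2\Big)=\sum_{j\ge1}\frac{(-z)^{j-1}}je^{(j-1)s}(1+B_j)-e^{-s}(\lambda_0+qs).$$
Hence $\Psi'(s)=e^{-s}(qs-H(s))$, where
$$H(s)=\sum_{j\ge2}(-1)^j(1-1/j)z^{j-1}\big(e^{js}(1+B_j)-1\big).$$
For arbitrary $f$, let $\eta$ be the unique series without constant term such that $q\eta=H(\eta)$. Define
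$$Q=e^\tau(\Psi(0)-\Psi(\eta))=e^\tau\int_0^\eta e^{-s}\big[q(\eta-s)-(H(\eta)-H(s))\big]ds .\tag{4.2}$$

By homogeneity we may take $m_2=1/q$. Then (2.3) says that $\Lambda(t)=pt^2/2$ up to order $\tau^k$. To that order, $\eta=y(t)+t^2/2$ and $\Psi(\eta)=0$. In particular $\eta_1=3z/2$. Comparing coefficients in $e^\tau\Psi(0)=Q$ yields
$$\lambda_if_i=\lambda_0-r_i,\qquad r_i=\sum_{l<i}\binom ilc_{il}f_l-Q_i,\tag{4.3}$$
where
$$c_{il}=\sum_{j\ge3}(-z)^{j-1}j^{2l-1}\binom{j-1}2^{i-l}.$$
Equation (4.3) holds for $i\le k$, and also for $i=K$ if $\Lambda_{2k+2}=0$.

In the series for $c_{il}$, the ratio of successive terms is at most $z3^i$ in modulus at the first step, and at most $z2^i$ afterwards. Therefore
$$c_{il}\le z^29^l/3\quad(i\le K),\qquad c_{il}\ge0\quad(i\le k).\tag{4.4}$$

**Lemma 4.5.** Let $i\le K$, and let $f$ be any series with $f_0=1$ and $|f_l-1|\le1.6\,\theta_l$ for $l<i$. If $i=K$, assume also that $f_k=1$. Then $|Q_i|\le D_i/4$.

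**Proof.** The series $Q$ is at least quadratic in the $B_j$, which have no constant terms. So we may discard their terms of degree $\ge i$. Put $U=z(e^{4.5\tau}-1)$. We claim that
$$z^{j-1}B_j\ll w_jU,\qquad w_2=0.7,\qquad w_j=1.5\,(0.15)^{j-2}\quad(j\ge3).$$
For $j\ge3$ this follows from $|f_l|\le1.5$, $j(j-1)/3\le2^{j-2}$ and $z2^k<0.15$.

For $B_2=e^{-\tau}f(4\tau)-1$ and $1\le l\le k-1$,
$$|(B_2)_l|/4.5^l\le(2/3)^l+0.8z(34/9)^l .$$
The right side is convex in $l$, and is below $0.695$ at $l=1$ and at $l=k-1$. For $l=k$, where $f_k=1$, the bound is
$$(2/3)^k+1.888\big((17/18)^k-(8/9)^k\big)\le0.198+1.888\cdot0.261<0.7.$$
This proves the claim.

Now put
$$\bar H(Y,u)=\sum_{j\ge2}(1-1/j)\big[z^{j-1}(e^{jY}-1)+w_jue^{jY}\big].$$
Let $Y(u)$ be the solution of $qY=\bar H(Y,u)$ obtained by iteration from $0$. It is a series with non-negative coefficients and $Y(0)=0$. Induction on the coefficients gives $\eta\ll Y(U)$. By (4.2),
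$$Q\ll e^\tau\Omega(U),\qquad\Omega(u)=\tfrac12Y^2e^Y\big(1+\partial_Y\bar H(Y,u)\big).$$

At $(Y,u)=(0.038,\,0.06)$, with $z<0.00922$, summing the series gives $\bar H<0.036<0.038q$ and $\partial_Y\bar H<0.1$. Hence $Y(0.06)\le0.038$ and $\Omega(0.06)<0.06^2/4$.

Finally, for $m\ge2$,
$$(e^\tau U^m)_i\le z^m(1+4.5m)^i\le D_i(z\,1.45^i)^{m-2}\le D_i\,0.06^{m-2}.$$
Since $\Omega$ is divisible by $u^2$, we obtain $|Q_i|\le D_i\,\Omega(0.06)/0.06^2\le D_i/4$. □

From now on $f$ is the solution of (4.3).

**Lemma 4.6.** We have $1\le f_i\le1+1.6\,\theta_i<1.5$ for $i<k$, and
$$-\tfrac14D_i\le r_i\le\tfrac34D_i-\tfrac12z^29^i,\qquad i\le k.\tag{4.5}$$
Also $\Gamma:=\lambda_k\big(f_k-\lambda_0(1+\theta)\big)>0$ and $f_k\ge1+\theta+1.6\,\theta^3$.

**Proof.** The case $i=0$ is trivial. If the bounds on $f_l$ hold for $l<i$, then (4.5) follows from (4.4) and Lemma 4.5. For $1\le i<k$,
$$\lambda_i(f_i-1)=\theta_i-(1-\lambda_0)-\delta_i-r_i .$$
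Here $0\le1-\lambda_0\le\theta_i/4$ and $D_i\le0.3\,\theta_i$, so the right side lies in $[0,\,1.075\,\theta_i]$. Since $\lambda_i\ge0.705$, the induction closes.

At $i=k$, the identity $z^2=4\theta^216^{-k}$ gives $\delta_k\le0.134\,\theta^2$ and $-0.16\,\theta^2\le r_k\le0.26\,\theta^2$. Thus
$$\Gamma=\lambda_0\theta^2-r_k-\lambda_0(1+\theta)\delta_k\ge(0.6-0.134\,\theta)\theta^2>0.\tag{4.6}$$
Further, $0<\lambda_k\le1-0.84\,\theta$ and $\lambda_0(1+\theta)\ge1+0.99\,\theta$. So it remains to check that
$$(0.6-0.134\,\theta)\theta^2\ge(1-0.84\,\theta)(1.6\,\theta^3+0.01\,\theta).$$
As $\theta\ge1/4$, this follows from $0.5684-1.734\,\theta+1.344\,\theta^2>0$, which holds because the discriminant is negative. □

**Lemma 4.7.** The numbers $m_0,\dots,m_{2k}$ are the moments of a strictly positive density.

**Proof.** The density will be a mixture of normal densities $\phi_V$, of variance $V$, with a small Gram–Charlier correction. Put
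$$\alpha_0=\lambda_0,\qquad\alpha_1=\lambda_0z/2,\qquad\alpha_r=\Gamma(1-\lambda_k)^{r-2}4^{-rk}\quad(r\ge2).$$
These weights are positive. With $V_r=(1+2\cdot4^r)/3$, the mixture $\sum\alpha_r\phi_{V_r}$ corresponds up to order $\tau^k$ to the series with coefficients $g_i=\sum_r\alpha_r4^{ri}$.

Let $e_i=f_i-g_i$. Then $e_k=0$ by the definition of $\Gamma$. For $i<k$ put $x=4^{i-k}\le1/4$. From (4.3) and the identity in (4.6),
$$e_i=-\frac{r_i+\delta_if_i}{1-\theta x}+\frac{x^2}{1-(1-\lambda_k)x}\Big[r_k+\lambda_0\delta_k\Big(1+\frac\theta{1-\theta x}\Big)\Big].$$
By (4.1) and Lemma 4.6, the first term lies in $[-1.07D_i,\,0.36D_i]$. The bracket lies between $-D_k/4$ and $\frac34D_k+0.4z^29^k\le1.02D_k$. Since $x^2D_k\le\frac58D_i$, the second term lies in $[-0.21D_i,\,0.85D_i]$. Hence $|e_i|\le1.3D_i$.

Up to order $t^{2k}$,
$$e^{\tau/2}\sum_{i\le k}e_i\frac{\tau^i}{i!}=e^{t^2/4}\sum_{l\le k}\rho_l\frac{t^{2l}}{4^ll!},\qquad\rho_l=3^{-l}\sum_{i\le l}\binom li(-1)^{l-i}4^ie_i .$$
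So the function
$$\sum_{r\ge0}\alpha_r\phi_{V_r}+\sum_{l\le k}\frac{\rho_l}{4^ll!}\,\phi_{1/2}^{(2l)}\tag{4.7}$$
has the moments $m_0,\dots,m_{2k}$. Using $e_k=0$,
$$\sum_{l\le k}|\rho_l|\le1.3\cdot2.36^2\Big[\frac{41}{38}\Big(\frac{41}{48}\Big)^k-\Big(\frac56\Big)^k\Big]<0.67,$$
because the bracket decreases for $k\ge4$ and is below $0.0921$ at $k=4$.

The inequality $|(d/dx)^je^{-x^2}|\le\sqrt{2^jj!}\,e^{-x^2/2}$ (Indritz (1961)) gives $|\phi_{1/2}^{(2l)}|\le\sqrt2\,4^ll!\,\phi_1$. As $V_0=1$, the function (4.7) is at least $(0.995-0.67\sqrt2)\phi_1>0$. □

**Lemma 4.8.** If $\nu:=-\lambda_K>0$ and (4.3) holds for $i=K$, then $L[T^2]<0$ for $T(x)=He_K(x/\sigma)$. Here $He_K$ is the Chebyshev–Hermite polynomial and $\sigma^2=\frac23(1+4/K)$.

**Proof.** Mehler's formula gives
$$\sum_{j\ge0}\frac{s^j}{j!}\int He_j^2(x/\sigma)\phi_V(x)\,dx=\big[(1-s)(1-(2V/\sigma^2-1)s)\big]^{-1/2}.$$
Hence for $V=(1+2b)/3$ the integral $\int T^2\phi_V$ is a positive constant times
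$$h(b)=\sum_{d=0}^K\omega_d\Big(b-\frac2K\Big)^{K-d}\Big(\frac12+\frac2K\Big)^d=:\sum_{d=0}^Kh_db^{K-d},$$
where $\omega_d=\binom{2d}d\binom{2K-2d}{K-d}/\binom{2K}K\le1$. By linearity, $L[T^2]$ is the same constant times $\Sigma=\sum_d h_df_{K-d}$.

We have $h_0=1$, and three estimates.

First, $\omega_1=K/(2K-1)\le5/9$, so $h_1\le-1.5$.

Second, $h(1)\le1.2$. For $5\le K\le9$ this is direct evaluation, the largest value being $1.160\ldots$ at $K=5$. For $K\ge10$, $h(1)\le e^{-2}\sum_d(7/8)^d<1.1$.

Third, dropping negative terms shows that $h_d$ does not exceed the coefficient of $x^d$ in
$$\cosh(2x)\Big(1+x/2+\sum_{l\ge2}(0.9x)^l\Big).$$
Taking $x=1/4$ gives $\sum_{d\ge2}4^{-d}\max(h_d,0)<0.218$.

By Lemma 4.6, $0\le f_{K-d}-1\le6.4\,\theta\,4^{-d}$ for $d\ge2$. Therefore
$$\Sigma=h(1)+\sum_dh_d(f_{K-d}-1)\le f_K-(1.5f_k-1.7-1.4\,\theta).\tag{4.8}$$

Next we bound $f_K$. Regard $Q_K$ as a function of $f_k$, with the other coefficients fixed. Since $\Psi'(\eta)=0$,
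$$\frac{\partial Q}{\partial f_k}=-\frac{\tau^k}{k!}\sum_{j\ge2}(-z)^{j-1}j^{2k-1}e^{\binom{j-1}2\tau}\big(e^{(j-1)\eta}-1\big).$$
The coefficient $\eta_1=3z/2$ does not depend on $f_k$. So, by (4.1),
$$\partial Q_K/\partial f_k=-K\eta_1z\,d\lambda_k/dz>0.$$
As $f_k\ge1$, Lemma 4.5 gives $Q_K\ge-D_K/4$. Now (4.3) and (4.4) yield
$$\nu f_K\le-\lambda_0+\tfrac43K\big(\tfrac9{16}\big)^k\theta^2f_k+\Big[30\big(\tfrac58\big)^k-2(k+10)\big(\tfrac9{16}\big)^k\Big]\theta^2 .$$
For $k\ge4$ the two numerical coefficients are at most $0.67$ and $1.8$. With (4.8),
$$\nu\Sigma\le-0.995+\theta^2(0.67f_k+1.8)-\nu(1.5f_k-1.7-1.4\,\theta).\tag{4.9}$$
By (4.1), $4\theta-1-1.21\,\theta^2\le\nu\le4\theta-1$. By Lemma 4.6, the last bracket in (4.9) is at least $2.4\,\theta^3+0.1\,\theta-0.2$.

Let $1/4\le\theta\le1/2$. Then $\nu\le1$, $f_k\le(1+0.16\,\theta^2)/(1-\theta)<2.1$, and the bracket exceeds $-0.14$. So $\nu\Sigma<-0.05$.

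Let $1/2\le\theta<1.18$. The bracket is positive, so on the right of (4.9) we may replace $\nu$ by its lower bound. The coefficient of $f_k$ becomes $2.485\,\theta^2-6\theta+1.5<0$, so we may also replace $f_k$ by its lower bound. This gives
$$\nu\Sigma\le-1.195+0.9\,\theta+1.828\,\theta^2+3.191\,\theta^3-9.6\,\theta^4+3.976\,\theta^5 .$$
This polynomial is concave on $[0.5,1.18]$, since its second derivative is convex there and negative at both ends. At $\theta=0.7$ its value is below $-0.21$ and its slope lies in $(-0.25,0)$. It is therefore negative on the whole interval. □

**Proof of Theorem 3.2.** Existence and uniqueness follow from (2.2) and Lemma 4.4(iii). All the squares $T^2$ that we use are even, so $m_{2k+1}$ plays no role and may be set to zero. For $k\ge4$ apply Lemmas 4.7 and 4.8.

For $k\le3$ take $m_2=1$. From (2.4),
$$L[(x^2-1)^2]=\frac{2-6v}{d_4},\qquad L[(x^3-m_4x)^2]=\frac{6(1-4v)\big(d_4^2(1-7v)+72v^3\big)}{d_4^2d_6},$$
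$$L[(x^4-6x^2+3)^2]=\frac{3R(v)}{d_4^2d_6d_8},$$
where
$$R(v)=8-600v+21636v^2-422264v^3+4410720v^4-24816960v^5+70761600v^6-79833600v^7.$$
The first numerator is positive for $v\le1/4$, and the second for $v\le1/6$. For $s=25v\in[0,1]$,
$$R(v)\ge8(1-s)^3+s^2(10.6-19.1s+11.2s^2-2.6s^3)>0,$$
since the last cubic is decreasing and positive at $s=1$.

Thus, in the relevant ranges, the three expressions have the signs of $\kappa_4$, $\kappa_6$ and $\kappa_8$. This proves (b). It also proves (a), because $1$, $x$, $x^2-1$ and $x^3-m_4x$ are orthogonal with respect to $L$. □

**Proof of Theorem 3.1.** *Lower bound.* Suppose that along a subsequence there are populations with $A_2=1$ and $\Delta_N(a)=o(N^{-k})$. Put $J=2k+2$.

Since $\varepsilon_N\le C$, Lemma 4.1 shows that every moment of $W_N$ is bounded. Hence $\gamma_j\to0$ for $j\ge3$. As $|\beta_i|\le1$ for $i\ge2$, Lemma 4.2 gives
$$(pq)^{j/2}\gamma_j=\kappa_j\beta_j+o(1).$$
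The numbers $\kappa_4$ and $\kappa_6$ are not both zero. So $\beta_4\to0$ or $\beta_6\to0$, and therefore $\varepsilon_N\to0$.

We have $1\le A_J\le N^k$, so $\beta_J\ge N^{-k}$. Lemma 4.3 gives $\bar\gamma=o(\beta_J)$. Consequently
$$\Lambda_{jN}(A_2,\dots,A_j)=o\big(A_JN^{(j-J)/2}\big)=o\big(A_J^{j/J}\big),\qquad3\le j\le J .$$
Divide the population by $A_J^{1/J}$, and pass to a subsequence along which its first $J$ moments converge to numbers $m_j$. Then $m_J=1$, and $L[T^2]\ge0$ whenever $\deg T\le k+1$. By homogeneity and Lemma 4.2, $\Lambda_3=\dots=\Lambda_J=0$.

If $m_2=0$, then (2.2) and Lemma 4.4(iii) force $m_J=0$, a contradiction. If $m_2>0$, Theorem 3.2(b) is contradicted.

*Upper bound.* Take $m_0,\dots,m_{2k}$ from Theorem 3.2(a), with $m_2=1$. Let $\mu_1$ be uniform on $[-1,1]$ and $\mu_2$ uniform on $\{\pm1,\dots,\pm k\}$. For small $\delta>0$ the numbers $m_j-\delta\int x^jd(\mu_1+\mu_2)$ still have a positive definite Hankel matrix. By Gauss quadrature they are the moments of a finitely supported positive measure, which we may symmetrize. So the $m_j$ are the moments of $\delta\mu_1+\mu_0$, where $\mu_0$ is symmetric, finitely supported and has atoms at $\pm1,\dots,\pm k$.

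Put $M=\lfloor\delta N/2\rfloor$, and choose $x_1,\dots,x_M\in[-1,1]$ with
$$\sup_{|s|\le N^k}\Big|M^{-1}\sum_l\cos sx_l-\frac{\sin s}s\Big|\le N^{-1/4}.\tag{4.10}$$
Independent uniform points satisfy this with probability tending to one, by Hoeffding's inequality on a grid of mesh $1/N$.

Form a symmetric population from the points $\pm x_l$ and from the atoms of $\mu_0$, repeated with frequencies tending to their masses. Add one zero if parity requires it. Then $A_j\to m_j$ for $j\le2k$.

By Lemma 4.2, for large $N$ the triangular system $A_2=1$, $\Lambda_{2i,N}=0$ ($2\le i\le k$), with zero odd moments, has a solution tending to $(m_2,m_4,\dots,m_{2k})$. The Jacobian of the even moments with respect to the positions of the pairs $\pm1,\dots,\pm k$ tends to a non-singular matrix of Vandermonde type. By the inverse function theorem we can realize this solution exactly, moving those pairs symmetrically by $o(1)$.

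The resulting populations are uniformly bounded and have $\gamma_3=\dots=\gamma_{2k+1}=0$. Since $\varepsilon_N=O(N^{-1/2})$, Lemma 4.1 gives
$$|\varphi_N(t)-e^{-t^2/2}|\le CN^{-k}t^{2k+2}e^{-t^2/4},\qquad|t|\le c\sqrt N .$$

For $c\sqrt N\le|t|\le N^k$ put $s=t/\sqrt{\operatorname{Var}S_{nN}}$. By (4.10), $|N^{-1}\sum e^{isa_m}|\le1-c'$ for some $c'>0$. Fourier inversion in $\zeta$ (the Erdős–Rényi formula), with $\bar p=n/N$, gives
$$|\varphi_N(t)|\le C\sqrt N\max_x\prod_m|1-\bar p+\bar pe^{i(x+sa_m)}|\le C\sqrt N\,e^{-c'N\bar p(1-\bar p)}.$$
Esseen's smoothing inequality on $[-N^k,N^k]$ now yields $\Delta_N(a)\le CN^{-k}$. □

**Proof of Corollary 3.1.** Everything except irrationality follows from Theorem 3.1 and Lemma 4.4(i). The polynomial $(1+z)^{2j}\kappa_{2j}/z$ is an Eulerian polynomial evaluated at $-z$. Its coefficients are integers, and the first and last equal $1$. So its only possible positive rational zero is $z=1$, whereas $p_j<1/2$. □

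**Reference.**

Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distribution-free tests in the two-sample problem. Ann. Statist. 6, 937–1004.

Bikelis, A. (1969). On the estimation of the remainder term in the central limit theorem for samples from finite populations. Studia Sci. Math. Hungar. 4, 345–354 (Russian).

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. Ann. Math. Statist. 35, 1317–1321.

Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 4, 49–61.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. Publ. Math. Inst. Hungar. Acad. Sci. 5, 361–374.

Höglund, T. (1978). Sampling from a finite population. A remainder term estimate. Scand. J. Statist. 5, 69–71.

Hu, Z., Robinson, J. and Wang, Q. (2007). Cramér-type large deviations for samples from a finite population. Ann. Statist. 35, 673–696.

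Indritz, J. (1961). An inequality for Hermite polynomials. Proc. Amer. Math. Soc. 12, 981–983.

Klartag, B. and Sodin, S. (2012). Variations on the Berry–Esseen theorem. Theory Probab. Appl. 56, 403–419; arXiv:1002.3970.

Mirakhmedov, Sh. A. (1983). An asymptotic expansion for a sample sum from a finite sample. Theory Probab. Appl. 28, 492–502.

Mohamed, I. B. and Mirakhmedov, S. M. (2013). Approximation by normal distribution for a sample sum in sampling without replacement from a finite population. arXiv:1312.3256.

Robinson, J. (1977). Large deviation probabilities for samples from a finite population. Ann. Probab. 5, 913–925.

Robinson, J. (1978). An asymptotic expansion for samples from a finite population. Ann. Statist. 6, 1005–1011.

Selfridge, J. L. and Straus, E. G. (1958). On the determination of numbers by their sums of a fixed order. Pacific J. Math. 8, 847–856.
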